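\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\iu}{\mathrm i}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }
\newcommand{\assume}[1]{\par\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}

\title{MCMC-Free Sampling from the Full Posterior of Nonstationary Spatially Varying Coefficient Models in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially varying coefficient models let the effect of each predictor change across a region, and hierarchical Gaussian process priors give them a coherent account of uncertainty. For large data sets the resulting posterior is usually replaced by that of a surrogate process or by a trained generative network. We prove that, in terms of asymptotic cost, no replacement is needed. Independent draws from the joint posterior of the coefficients at $N$ sites and a fixed number of hyperparameters can be produced to accuracy $\delta$ with $N\polylog(N/\delta)$ operations and no Markov chain. This holds for arbitrary sites, covariates and responses of polynomially bounded scale, however many modes the posterior has. The priors covered include every isotropic correlation function that is valid in all dimensions. They also include multivariate Mat\'ern fields whose variances, ranges, smoothness and cross-correlations differ between coefficients and follow unknown spatial trends. For nondegenerate Mat\'ern priors the guarantee is in total variation. The sampler is a multi-resolution variational auto-encoder whose weights are computed directly. In contrast, accurately fitting a single-resolution spline surrogate is, in the worst case, as hard as solving a dense linear system of order $\sqrt N$.
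\end{abstract}

\section{Introduction}

Varying coefficient models keep the linear form of a regression while letting its coefficients change with an index. When the index is a location, they show where a predictor matters and by how much. For sites $u_1,\dots,u_N\in\R^d$ and $J$ predictors, the spatially varying coefficient (SVC) model is
\begin{equation}\label{eq:svc}
y(u_i)=\beta_0(u_i)+\sum_{j=1}^J x_j(u_i)\beta_j(u_i)+\epsilon_i,
\qquad \epsilon_i\overset{\rm iid}{\sim}\mathcal N(0,\tau^2).
\end{equation}
The hierarchical formulation of \cite{GKSB} places a multivariate Gaussian process (GP) prior with cross-covariance $C_\theta$ on $\beta=(\beta_0,\dots,\beta_J)^\top$. The hyperparameters $\theta$, which also determine $\tau^2$, receive a prior $p(\theta)$.

Two obstacles stand between this model and its posterior. At a single $\theta$, dense linear algebra costs order $N^3$. Across values of $\theta$, one runs Markov chain Monte Carlo (MCMC) with no general bound on the number of steps. This article removes both.

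\subsection{Existing Approaches}

Most scalable methods change the target. Low-rank, sparse and multi-resolution processes replace the prior \cite{Heaton,Nychka}, and sketching replaces the data \cite{GBB}. Nested Laplace approximations avoid MCMC by exploring the hyperparameter posterior around a mode \cite{INLA}. The GeoVAE of Jeon, Scheffler and Guhaniyogi \cite{JSG} expands each surface in splines and trains coupled auto-encoders for the spline coefficients. It aims at MCMC-free uncertainty quantification that scales linearly and respects coefficient-specific smoothness and nonstationary dependence. Its theory concerns point estimates, and its conformal step calibrates the response only. Its authors propose a multi-resolution version as future work.

The closest guarantees for an unchanged GP are those of \cite{SSO,SKO}; see also \cite{Kang}. Theorem 3.4 of \cite{SKO} attains Kullback--Leibler error $\delta$ in time $O(N\log^{2d}(N/\delta))$. It assumes a scalar Green's function of an integer-order elliptic operator with Dirichlet conditions, observed without noise at homogeneously spread sites. Section 4.1 of that paper treats noise without proof.

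Other results address parts of the problem. Hierarchical-matrix approximations to the inverse exist for integer-order kernels \cite{AFM}. Skeletonization evaluates planar likelihoods in time $\tilde O(N^{3/2})$ under further assumptions \cite{Minden}. For nonstationary kernels there are fast matrix--vector products \cite{KL} and compressed factorizations \cite{Ruzayqat}. We know of no earlier near-linear guarantee for the SVC posterior with general covariates, even at fixed $\theta$, or for the hierarchical posterior on arbitrary data.

\subsection{Our Contribution}

\textbf{(A) The full posterior in near-linear time.} Theorems \ref{thm:full} and \ref{thm:families} give independent draws of the hyperparameters and coefficients. They require no design condition, no identifiability and no posterior concentration. The data need not come from the model.

\textbf{(B) Nonstationary, coefficient-specific priors.} Smoothness may be fractional or infinite. Known spatial variation in the parameters may be discontinuous. Unknown variation, described by polynomial trends, is sampled along with everything else.

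\textbf{(C) Screening for arbitrary covariates.} The results rest on one inequality, Lemma \ref{lem:pos}. It shows that the inverse covariance of the noise and all scales below $h$ decays exponentially at a length scale close to $h$, whatever the sites and covariates. It also shows that the log-likelihood is uniformly close to a polynomial of polylogarithmic degree in $\theta$.

\textbf{(D) A multi-resolution auto-encoder.} Given $\theta$, the sampler is an auto-encoder of the kind proposed in \cite{JSG}. Its encoders and decoders are local, and its variational gap is at most $\delta$ (Theorem \ref{thm:fixed}).

\textbf{(E) A barrier for the spline surrogate.} An equally strong guarantee for the single-resolution spline model would solve dense linear systems in near-linear time (Theorem \ref{thm:hard}).

Several tools are borrowed. Exponential conjugation is the method of Combes and Thomas \cite{CT}. The decoders are process convolutions \cite{Higdon}, and the encoders have the top-down form of \cite{Ladder}. Recovering a sparse matrix by colouring goes back to \cite{CPR} and is used across scales in \cite{SO}. Chains of matrices differing by factors of two appear in \cite{KLMMS}. Theorem \ref{thm:hard} is in the spirit of \cite{KZ}.

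Section \ref{sec:method} describes the priors and the sampler, and Section \ref{sec:theory} states the results. Section \ref{sec:examples} applies them to the models of \cite{JSG}. Section \ref{sec:end} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Spatially Varying Coefficient Model with Gaussian Mixture Representation}

Write $x_i=(1,x_1(u_i),\dots,x_J(u_i))^\top$ and $y=(y(u_i))_{i\le N}$. Let $\theta\in\Theta=[0,1]^r$. Our basic prior is the centred GP with cross-covariance
\begin{equation}\label{eq:mix}
C_\theta(u,u')=\sum_{k=1}^P A_k(u)A_k(u')^\top
\exp\{-\tfrac12(u-u')^\top S_k^{-1}(u-u')\}.
\end{equation}
The loadings $A_k(u)$ are $(J+1)\times(J+1)$ matrices, and each $S_k$ is positive definite. Both may depend on $\theta$. The scale of term $k$ is $h_k=\|S_k\|^{1/2}$. The response has covariance $K(\theta)=\tau^2I+\sum_k\Gamma_k$, where $(\Gamma_k)_{ii'}$ is the $k$th term at $(u_i,u_{i'})$, multiplied by $x_i^\top$ on the left and $x_{i'}$ on the right.

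We will reduce two standard families to \eqref{eq:mix}. Put $s^2=(u-u')^\top S^{-1}(u-u')$ and $B(u)=\diag\{\sigma_j(u)\}U(u)$, with $U$ unit lower triangular. A \emph{component} is a covariance $A(u)C^0(u,u')A(u')^\top$, with known loadings $A$ and with $C^0$ of one of the following types.

\medskip\noindent\underline{\textbf{Type S.}} Here
\[
C^0(u,u')=B(u)B(u')^\top\rho(s),\qquad
\rho(s)=\int_{[0,\infty)}e^{-ts^2/2}\mu(dt),
\]
for a fixed probability measure $\mu$. By Schoenberg's theorem \cite{Schoenberg}, these $\rho$ are exactly the continuous isotropic correlation functions valid in all dimensions. They include the Mat\'ern, powered exponential, Cauchy and squared exponential functions. The case $\rho\equiv1$ gives a constant mean with a Gaussian prior.

\medskip\noindent\underline{\textbf{Type M.}} Here
\begin{equation}\label{eq:matern}
C^0_{jj'}(u,u')=\{B(u)B(u')^\top\}_{jj'}
\int_0^\infty t^{\nu}e^{-\kappa^2t-s^2/(4t)}\frac{dt}t,
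\end{equation}
where $2\nu=\nu_j(u)+\nu_{j'}(u')$ and $2\kappa^2=\kappa_j(u)^2+\kappa_{j'}(u')^2$. The integral is $\Gamma(\nu)\kappa^{-2\nu}$ times the Mat\'ern correlation with smoothness $\nu$ and inverse range $\kappa$. This is a nonstationary multivariate Mat\'ern model, related to those of \cite{GKS,KN}.

\subsection{Multi-Resolution Auto-Encoder for the Coefficients}\label{sec:vae}

Fix $\theta$ and an integer precision parameter $m$. Order the terms so that $h_1\le\dots\le h_P$.

\subsubsection{Scale-Specific Decoders}

For each knot $z\in m^{-1/2}\mathbb Z^d$, let
\begin{equation}\label{eq:phi}
\phi_z(v)=\Big(\frac2{\pi m}\Big)^{d/4}e^{-|v-z|^2}\,\mathbf 1\{|v-z|^2\le2m\}.
\end{equation}
Split each term into $m+1$ \emph{layers} with weights $2^{-m},2^{-m},2^{1-m},\dots,2^{-1}$, which sum to one. Number the layers $l=1,\dots,L=P(m+1)$, first by term and then in this order.

A layer $l$ of term $k$ with weight $\omega$ has a latent vector $w_l\sim\mathcal N(0,I)$, with one block $w_{l,z}\in\R^{J+1}$ per knot. Its decoder is
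\[
\Psi_l(u)w_l=\sqrt\omega\,A_k(u)\sum_z\phi_z(S_k^{-1/2}u)\,w_{l,z}.
\]
We keep only the $O(Nm^d)$ knots whose basis function is nonzero at some site. The decoded surface is $\sum_l\Psi_l(u)w_l$. If $\Phi_l$ has rows $x_i^\top\Psi_l(u_i)$, the \emph{layered model} is $y=\sum_l\Phi_lw_l+\epsilon$.

\subsubsection{Scale-Specific Encoders}

Define
\[
K_l=\tau^2I+\sum_{j\le l}\Phi_j\Phi_j^\top,\qquad
V_l=K_l^{-1}\Phi_l,\qquad W_l=K_{l-1}^{-1}\Phi_l,\qquad G_l=\Phi_l^\top V_l.
\]
The residual $e_l=y-\sum_{j>l}\Phi_jw_j$ equals $\Phi_lw_l$ plus independent $\mathcal N(0,K_{l-1})$ noise. In the layered model, therefore,
\begin{equation}\label{eq:cond}
w_l\mid y,w_{l+1},\dots,w_L\sim\mathcal N(V_l^\top e_l,\ I-G_l).
\end{equation}
Given a sparse approximation $\hat V_l$, let $\hat G_l$ be the symmetric part of $\Phi_l^\top\hat V_l$. Let $\Xi_l$ be the degree-$m$ Taylor polynomial of $(I-\hat G_l)^{1/2}$ in $\hat G_l$. The encoder $q(w\mid y)$ draws
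\begin{equation}\label{eq:enc}
w_l\sim\mathcal N(\hat V_l^\top e_l,\ \Xi_l^2),\qquad l=L,L-1,\dots,1.
\end{equation}

\subsubsection{Computation of the Encoder Weights}

In a layer of term $k$, call site $i$ \emph{near} knot $z$ if $|S_k^{-1/2}u_i-z|\le2m^{3/2}$. Colour each column of $\Phi_l$ by its position within its block and by the residue of $\sqrt m\,z$ modulo $5m^2$. There are $O(m^{2d})$ colours, and a site is near at most one column of each colour.

We compute $\hat V_l$ and $\hat W_l$ for $l=1,\dots,L$ in turn. The operator
\[
\Pi_{l-1}=\tau^{-2}I-\sum_{j<l}\hat V_j\hat W_j^\top
\]
is kept in factored form. For each colour, let $b$ be the sum of the columns of $\Phi_l$ with that colour. Starting from $\zeta=0$, run $m$ steps of
\begin{equation}\label{eq:iter}
\zeta\leftarrow\zeta+\tfrac23\Pi_{l-1}(b-K\zeta)
\end{equation}
with $K=K_l$. If site $i$ is near a column of this colour, set that entry of $\hat V_l$ to $\zeta_i$. Entries that are not near are zero. The same procedure with $K=K_{l-1}$ gives $\hat W_l$. None of these weights depends on $y$.

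\subsection{Sampling the Hyperparameters}

The matrices $\hat G_l$ and $\Pi_L$ also give the log-likelihood. We evaluate $\log p(\theta)+\log p(y\mid\theta)$ on a tensor Chebyshev grid and interpolate by a polynomial $f$. We then draw $\theta$ from the density proportional to $e^f$ by the rejection sampler of Lemma \ref{lem:poly}. Its proposal is built from the level sets of $f$, so narrow ridges and separated modes do not slow it down. Finally, we run the auto-encoder at the sampled $\theta$.

\subsection{Prediction at New Spatial Locations}

The analysis allows arbitrary vectors $x_i$. After $\theta$ is drawn, a prediction site is added as an observation with $x_i=0$ and $y(u_i)=0$. This leaves the conditional posterior of $\beta$ unchanged. We count such sites in $N$.

\section{Theoretical Study}\label{sec:theory}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Constants $C,c>0$ depend only on $d,J,r$ and the constant $M$ below. For a matrix power series $\Delta(v)=\sum_\gamma\Delta_\gamma v^\gamma$ in $d$ variables, put $\|\Delta\|_\lambda=\sum_\gamma\|\Delta_\gamma\|\lambda^{|\gamma|}$. This norm is submultiplicative.

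We count arithmetic operations and comparisons on real numbers. Elementary functions, square roots of matrices of fixed size, evaluations of the model's parameter functions, and uniform or normal variates each cost one operation.

Let $\bbeta=(\beta(u_i))_{i\le N}$, with prior covariance $\Sigma_\theta$, and let $0<\delta<1/4$. A random pair $(\hat\theta,\hat\bbeta)$ is a \emph{$\delta$-accurate draw} if it can be coupled with an exact posterior draw $(\theta,\bbeta)$ so that
\[
\Pr\{\hat\theta=\theta,\ |\hat\bbeta-\bbeta|\le\delta\}\ge1-\delta.
\]

\subsection{Assumptions}

\assume{Assumption 1 (Size of the inputs).}
A number $Q\ge2$ bounds $N$, $P$, $|u_i|$, $|x_i|$ and $|y(u_i)|$. For all $\theta\in\Theta$ it also bounds $\tau^{\pm2}$, $\|S_k^{\pm1}\|$ and $\|A_k(u_i)\|$. We put $\Lambda=\log(Q/\delta)$, and fix a length $R$ that bounds all $|u_i|$ and all $h_k(\theta)$.

\assume{Assumption 2 (Bounded anisotropy).}
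Each $S_k$ has condition number at most $M$.

\assume{Assumption 3 (Analytic parametrization).}
For some $H\in[2,Q]$, the functions $\log p$, $\tau^2$, $S_k$ and $A_k(u_i;\cdot)$ extend holomorphically to the points of $\C^r$ within distance $1/H$ of $\Theta$, and $|\log p|\le Q$ there. For $\theta_0\in\Theta$ and complex $\theta$ with $\eta=H|\theta-\theta_0|<1$:

\smallskip\noindent\textbf{(A3.1)} $\|E(\theta_0)^{-1/2}E(\theta)E(\theta_0)^{-1/2}-I\|\le\eta$ for $E=\tau^2$ and $E=S_k$.

\smallskip\noindent\textbf{(A3.2)} For each $k$ and each $\lambda\ge1$ with $\lambda^M\eta<1$, there is a power series with $\|\Delta\|_\lambda\le\lambda^M\eta$ such that $A_k(u_i;\theta)=A_k(u_i;\theta_0)\{I+\Delta(u_i/R)\}$ for all $i$.

\assume{Assumption 4 (Standard families).}
In place of \eqref{eq:mix}, $C_\theta$ is a sum of at most $M$ components of types S and M. The data, $p$, $\tau^2$ and each $S$ satisfy their conditions in Assumptions 1--3. The sites are at least $1/Q$ apart, and $\|A(u_i)\|\le Q$.

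A \emph{trend} is a polynomial in $u/R$ of degree at most $M$, or of degree zero in type S. Its coefficients are affine in $\theta$, with slopes and intercepts bounded by $H$. Each of $\log\sigma_j$, $\nu_j$ and $\kappa_j^2$ is an arbitrary known function plus a trend. The entries of $U$ below the diagonal are trends. At all sites and for all $\theta\in\Theta$, we have $\sigma_j\in[1/Q,Q]$ and $\nu_j,\kappa_j\in[1/M,M]$. For type S, Gauss quadrature rules of $\mu$ on the intervals $[e^j,e^{j+1})$ are tabulated in advance; they do not involve the data.

\medskip
Assumption 1 only names the size of the problem, and $Q$ enters the cost through its logarithm. A fixed positive definite function analytic near $\Theta$ satisfies (A3.1) with constant $H$. The choice $\tau^2=Q^{2\theta_1-1}$ satisfies it with $H=4\log Q$. Thus variances and ranges can vary by polynomial factors at polylogarithmic cost, for example under truncated inverse gamma or log-normal priors. Condition (A3.2) restricts how the loadings change with $\theta$, and does not require them to be continuous in $u$.

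\subsection{Main Results}

We take $m=\lceil C_*\Lambda\rceil$ for a sufficiently large constant $C_*$.

\begin{theorem}[Fixed hyperparameters]\label{thm:fixed}
Fix $\theta$, and let Assumptions 1 and 2 hold. With $O(NP^2\Lambda^{6d+3})$ operations one can compute the encoder weights, compute $\log p(y\mid\theta)$ to within $\delta$, and produce a $\delta$-accurate draw from $p(\bbeta\mid y,\theta)$. The Kullback--Leibler divergence between the encoder and the posterior of the layered model is at most $\delta$ in both directions.
\end{theorem}

\begin{theorem}[Full posterior]\label{thm:full}
Under Assumptions 1--3, a $\delta$-accurate draw from $p(\theta,\bbeta\mid y)$ can be produced with at most $NP^2(H\Lambda)^C$ operations. If $\Sigma_\theta\succeq I/Q$ for all $\theta$, its law is within $\delta$ of the posterior in total variation.
\end{theorem}

\begin{theorem}[Standard families]\label{thm:families}
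Under Assumption 4, a $\delta$-accurate draw from $p(\theta,\bbeta\mid y)$ can be produced with at most $N(H\Lambda)^C$ operations. Suppose also that $\sum A(u_i)A(u_i)^\top\succeq I/Q$ at every site, where the sum is over the components of type M. Then the law of the draw is within $\delta$ of the posterior in total variation.
\end{theorem}

For $Q=N^{O(1)}$ and $H=\polylog N$, the cost is $N\polylog(N/\delta)$. Separate runs give independent draws. In the total variation case, every credible set, pointwise or simultaneous, has the same probability under the sampler as under the exact posterior, up to $\delta$.

The last result concerns the representation $y=D\alpha+\epsilon$ used in \cite{JSG}. Each surface is expanded in tensor-product cubic B-splines, here with equally spaced knots, and $\alpha$ collects the coefficients.

\begin{theorem}[Spline surrogate]\label{thm:hard}
Let $d=2$ and $J=4$. From any invertible $F\in[-1,1]^{n\times n}$ and any $g\in\R^n$, one can construct in $O(n^2)$ operations a data set with bounded covariates and $O(n^2)$ sites and basis functions such that:
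\begin{enumerate}
\item[(i)] $D\alpha^*=y$ for some $\alpha^*$ with $|\alpha^*|\le Cn^2|F^{-1}g|$;
\item[(ii)] for every $\alpha$, a fixed subvector $z$ of $\alpha$ satisfies $|Fz-g|_\infty\le Cn^2|D\alpha-y|_\infty$.
\end{enumerate}
\end{theorem}

For fixed $\tau$, the GeoVAE objective is $\mathbb E|y-D\alpha|^2/(2\tau^2)$ plus nonnegative penalties. On these data its infimum is zero, approached by encoders equal to their priors and constant decoders with vanishing variance. Minimizing it to accuracy $\delta$ in time $N\polylog(N/\delta)$ would therefore solve every polynomially conditioned dense system in time $n^2\polylog(n/\delta)$. We know of no such algorithm. The same applies to the posterior mean under $\alpha\sim\mathcal N(0,I)$ with polynomially small $\tau$, since its residual is at most $\tau|\alpha^*|$. Theorem \ref{thm:fixed} covers that noise level for the GP.

\section{Application to the Simulation and Remote Sensing Models}\label{sec:examples}

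All five simulation designs of \cite{JSG} are sums of components of type M, after subtracting the constant means. One component is the intercept and the other contains the slopes. In Cases 1--3 the slopes share a smoothness and $B$ is constant.

In Case 4 the smoothnesses are $0.5$, $1.5$ and $2.5$, with collocated correlations $\rho_{jj'}$ of about $0.563$, $0.484$ and $0.629$. To match \eqref{eq:matern}, the correlations of $BB^\top$ must be
\[
\rho_{jj'}\{\Gamma(\nu_j)\Gamma(\nu_{j'})\}^{1/2}\big/\Gamma\{(\nu_j+\nu_{j'})/2\}.
\]
These are about $0.71$, $0.84$ and $0.68$, and they form a positive definite matrix. In Case 5 the realized loading surface of the coregionalization model \cite{GSBS} plays the role of the known $A(u)$. Unknown loadings $B(u)$ with polynomial trends are also covered.

The vegetation analysis of \cite{JSG} uses a binary indicator of urban land. Its spline design matrix is singular whenever the support of a slope basis function contains no urban site. Our results are unaffected, since they ask only for a bound on the covariates.

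\section{Conclusion and Future Work}\label{sec:end}

The hierarchical SVC posterior can be sampled without MCMC at near-linear cost, including uncertainty about smoothness, cross-dependence and parametric nonstationarity. This is a result about operation counts in real arithmetic, and we report no implementation. The logarithmic exponents are large, and the hyperparameter step uses quantifier elimination, whose cost grows very quickly with $r$. Reducing these costs is the main practical task. We have not treated a growing number of hyperparameters, untruncated hyperpriors, unknown nonparametric loading surfaces or non-Gaussian responses.

\appendix
\section{Appendix}

Call a quantity \emph{negligible} if its size is at most $CQ^Ce^{-cm}$, with constants independent of $m$. This property survives square roots and multiplication by $(Qm)^C$. For large $C_*$, a negligible quantity is smaller than any fixed power of $\delta/Q$.

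\subsection{Auxiliary Results}

We use three published facts.

\smallskip\noindent\textbf{(F1)} If a function is holomorphic and bounded by $b$ in the Bernstein ellipse of an interval with parameter $1+\eta$, its degree-$n$ Chebyshev interpolant has uniform error at most $4b(1+\eta)^{-n}/\eta$. The interpolation operator has norm at most $1+\frac2\pi\log(n+1)$ \cite[Theorems 8.2, 15.2]{ATAP}.

\smallskip\noindent\textbf{(F2)} Suppose a function is holomorphic in a horizontal strip of half-width $a$ about $\R$, tends to zero uniformly at infinity, and has $L^1$ norm at most $b$ on every horizontal line of the strip. Then the trapezoidal rule with step $1/m$ has error at most $2b/(e^{2\pi am}-1)$ \cite[Theorem 5.1]{TW}.

\smallskip\noindent\textbf{(F3)} With a bounded total number of real variables, quantifier elimination takes a number of operations polynomial in the length and degrees of the formula. The realizable sign conditions of a family of polynomials can also be listed in polynomially many operations. For a univariate family closed under differentiation, each sign condition defines the empty set, a point or an open interval (Thom's lemma). See \cite{BPR,Renegar}.

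\begin{lemma}[Stable positivity]\label{lem:pos}
There are constants $c_0\le1/4$ and $C_0\ge1$ with the following property. Let $m\ge C\log Q$, $N\le Q$ and $|u_i|\le R$. Let $S_0$ be positive definite with $\|S_0\|\le R^2$ and condition number at most $M$. Let a complex symmetric $S$, a vector $a\in\R^d$ and a power series $\Delta$ satisfy
\[
\|S_0^{-1/2}SS_0^{-1/2}-I\|\le\frac{c_0}m,\qquad
|S_0^{1/2}a|\le\frac{c_0}{\sqrt m},\qquad
\|\Delta\|_{C_0\sqrt m}\le\frac1{10}.
\]
Put $\Delta_i=\Delta(u_i/R)$ and
$\mathcal G_{ii'}=\exp\{a\cdot(u_i-u_{i'})-\frac12(u_i-u_{i'})^\top S^{-1}(u_i-u_{i'})\}$.
Then $|\mathcal G_{ii'}|\le C$, and for all $b=(b_i)$ with $b_i\in\C^{J+1}$,
\[
\re\sum_{i,i'}\mathcal G_{ii'}\,b_i^*(I+\Delta_i)(I+\Delta_{i'})^\top b_{i'}\ \ge\ -2e^{-m}|b|^2.
\]
\end{lemma}

\begin{proof}
Put $v_i=S_0^{-1/2}u_i$ and $\mathcal G^0_{ii'}=e^{-|v_i-v_{i'}|^2/2}$. Define an inner product by
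\[
\langle b,b'\rangle_\circ=\sum_{i,i'}\mathcal G^0_{ii'}b_i^*b'_{i'}+e^{-m}\sum_i b_i^*b_i'.
\]
Let $g_b(\xi)=\sum_ib_ie^{-\iu\xi\cdot v_i}$, so that $|g_b|^2\le N|b|^2$.

\step{Changing the kernel.}
With $\bar S=S_0^{-1/2}SS_0^{-1/2}$ and $\bar a=S_0^{1/2}a$, the Gaussian Fourier integral gives
\[
\mathcal G_{ii'}=\int e^{\iu\xi\cdot(v_i-v_{i'})}f(\xi)\,d\xi,\qquad
f(\xi)=\frac{(\det\bar S)^{1/2}}{(2\pi)^{d/2}}
e^{-(\xi+\iu\bar a)^\top\bar S(\xi+\iu\bar a)/2}.
\]
The same formula holds for $\mathcal G^0$ with the standard normal density $f_0$. Everywhere $|f|+f_0\le Ce^{-|\xi|^2/4}$, which bounds $\mathcal G_{ii'}$. The integral of this bound over $|\xi|^2>16m$ is at most $Ce^{-2m}$.

On $|\xi|^2\le16m$ we have $|\log(f/f_0)|\le Cc_0$, so $|f-f_0|\le f_0/20$ for small $c_0$. Applying Cauchy--Schwarz to $\int(f-f_0)g_b^*g_{b'}$ yields
\begin{equation}\label{eq:kernel}
\Big|\sum_{i,i'}(\mathcal G-\mathcal G^0)_{ii'}b_i^*b'_{i'}\Big|
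\le\tfrac1{20}\|b\|_\circ\|b'\|_\circ+CNe^{-2m}|b||b'|
\le\tfrac1{10}\|b\|_\circ\|b'\|_\circ.
\end{equation}

\step{Multiplying by a coordinate.}
Let $F_b(z)=(2/\pi)^{d/4}\sum_ib_ie^{-|v_i-z|^2}$. Then $\|b\|_\circ^2=\|F_b\|_{L^2}^2+e^{-m}|b|^2$. Multiplying each $b_i$ by the $j$th coordinate of $v_i$ replaces $F_b$ by $z_jF_b+\frac12\partial_jF_b$.

Put $\bar R=\max_i|v_i|$. The region $|z|>\bar R+2\sqrt m$ contributes at most $CN(\bar R+1)^2e^{-4m}|b|^2$ to $\|z_jF_b\|_{L^2}^2$. The Fourier transform of $F_b$ is a constant times $e^{-|\xi|^2/4}g_b(\xi)$. Frequencies $|\xi|^2>16m$ therefore contribute at most $CNe^{-4m}|b|^2$ to $\|\partial_jF_b\|_{L^2}^2$. On the complementary regions, $|z_j|\le\bar R+2\sqrt m$ and $|\xi_j|\le4\sqrt m$. Hence this multiplication has norm at most $C(\bar R+\sqrt m)$ for $\|\cdot\|_\circ$.

Now $u_i/R=S_0^{1/2}v_i/R$ and $\|S_0\|^{1/2}\bar R\le\sqrt M R$. Multiplication by a coordinate of $u_i/R$ thus has norm at most $C_0\sqrt m$. A constant matrix acts with its operator norm. Summing the power series, multiplication by $\Delta_i^\top$ or $\Delta_i^*$ has norm at most $1/10$. The same bound holds for the Euclidean norm.

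\step{Conclusion.}
Put $b_i'=(I+\Delta_i^*)b_i$ and $b_i''=(I+\Delta_i^\top)b_i$. The sum in the lemma is
\[
\langle b',b''\rangle_\circ+\sum_{i,i'}(\mathcal G-\mathcal G^0)_{ii'}(b_i')^*b''_{i'}-e^{-m}\sum_i(b_i')^*b_i''.
\]
By \eqref{eq:kernel}, its real part is at least $(0.79-0.121)\|b\|_\circ^2-1.21e^{-m}|b|^2$.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Under Assumptions 1 and 2, let $K=\tau^2I+\sum_{k:h_k\le h}\omega_k\Gamma_k$ with $\omega_k\in[0,1]$. For $m\ge C\log Q$,
\[
|(K^{-1})_{ii'}|\le2\tau^{-2}\exp\{-c_0|u_i-u_{i'}|/(h\sqrt m)\}.
\]
\end{lemma}

\begin{proof}
Take $|a|=c_0/(h\sqrt m)$ and $E=\diag(e^{a\cdot u_i})$. For $\zeta\in\C^N$, apply Lemma \ref{lem:pos} to each term, with $S=S_0=S_k$, $\Delta=0$ and $b_i=\zeta_iA_k(u_i)^\top x_i$. This gives
\[
\re\zeta^*EKE^{-1}\zeta\ge(\tau^2-2Q^5e^{-m})|\zeta|^2\ge\tfrac12\tau^2|\zeta|^2.
\]
Hence $\|EK^{-1}E^{-1}\|\le2\tau^{-2}$. The $(i,i')$ entry of this matrix is $e^{a\cdot(u_i-u_{i'})}(K^{-1})_{ii'}$. Choose $a$ in the direction of $u_i-u_{i'}$.
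\end{proof}

\begin{lemma}[Perturbing the prior]\label{lem:stab}
Let the data and $\tau$ obey Assumption 1. Let $\Sigma,\Sigma'$ be prior covariances of $\bbeta$ with norms at most $Q^C$ and a negligible difference. Then the log-likelihoods differ negligibly, and the posteriors can be coupled with negligible $\mathbb E|\bbeta-\bbeta'|^2$. If $\Sigma\succeq Q^{-C}I$, their total variation distance is also negligible.
\end{lemma}

\begin{proof}
Let $X$ be block diagonal with blocks $x_i^\top$. Along the segment from $\Sigma$ to $\Sigma'$, the matrix $K=\tau^2I+X\Sigma X^\top$ is at least $I/Q$. The log-likelihood, the posterior mean $\Sigma X^\top K^{-1}y$ and the posterior covariance $\Sigma-\Sigma X^\top K^{-1}X\Sigma$ are therefore $Q^C$-Lipschitz in $\Sigma$.

Couple the posteriors through one standard normal vector, and use $\|Y^{1/2}-Z^{1/2}\|\le\|Y-Z\|^{1/2}$ for $Y,Z\succeq0$. In the last case the posterior covariance is $(\Sigma^{-1}+\tau^{-2}X^\top X)^{-1}\succeq Q^{-C}I$. The Gaussian formula for the Kullback--Leibler divergence and Pinsker's inequality finish the proof.
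\end{proof}

\begin{lemma}[Polynomial log-densities]\label{lem:poly}
Let $f$ be a polynomial of degree at most $n$ with $|f|\le T$ on $[0,1]^r$, where $n,T\ge2$. The density proportional to $e^f$ on this cube can be sampled to within $\delta$ in total variation with $\{n\log(T/\delta)\}^C$ operations.
\end{lemma}

\begin{proof}
Define \emph{towers} recursively. The one-point space $[0,1]^0$ is a tower. A set in $[0,1]^k$ is a tower with widths $t_1,\dots,t_k$ if its projection on the first $k-1$ coordinates is a tower with widths $t_1,\dots,t_{k-1}$, and every nonempty fibre is an interval with length in $(t_k/2,t_k]$.

\step{Decomposition.}
Let $Z\subset[0,1]^k$, $k\le r$, be defined by a quantifier-free formula with length and degrees at most $s$. Let $b\ge2$ be an integer. We claim that $(sb)^C$ operations suffice to find disjoint semialgebraic towers in $Z$ that miss a volume of at most $(sb)^C2^{-b}$.

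We use induction on $k$, the case $k=0$ being trivial. Close the defining polynomials under differentiation in the last variable. By (F3), $Z$ splits into polynomially many sign-condition sets $Y$, whose nonempty fibres are points or intervals. For $0\le j<b$, let $Y_j$ consist of the base points whose fibre has length in $(2^{-j-1},2^{-j}]$.

A fibre is longer than $t$ exactly when it contains two points more than $t$ apart. So (F3) gives a formula of polynomial size for $Y_j$. Apply the induction hypothesis to $Y_j$, and take the parts of $Y$ above the resulting towers. We lose only fibres of length at most $2^{-b}$, and fibres of length at most one above the missed base points. This proves the claim.

\step{Level sets.}
Find $f^*=\lceil\max f\rceil$ by bisection and (F3). Markov's polynomial inequality gives $|\nabla f|\le Cn^2T$, so $\int e^{f-f^*}\ge c(n^2T)^{-r}$. Decompose each set
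\[
Z_j=\{\theta\in[0,1]^r:-j-1<f(\theta)-f^*\le-j\},\qquad0\le j<b.
\]
The target probability outside all the towers is at most $C(n^2T)^r\{e^{-b}+(nb)^C2^{-b}\}$. This is at most $\delta/2$ for a suitable $b=O(\log(nT/\delta))$.

\step{Rejection.}
Choose among all the towers, giving a tower in $Z_j$ weight $e^{-j}\prod_kt_k$. Generate the coordinates in order. At step $k$, use bisection and (F3) to find an interval of length $2t_k$ containing the current fibre. Draw $\theta_k$ uniformly from it, and abandon the trial if $\theta_k$ is outside the fibre. Accept a completed point with probability $e^{f(\theta)-f^*+j}\in(e^{-1},1]$.

On the union of the towers, accepted points have density proportional to
\[
e^{-j}\prod_kt_k\cdot\prod_k(2t_k)^{-1}\cdot e^{f(\theta)-f^*+j}\ \propto\ e^{f(\theta)}.
\]
A trial succeeds with probability at least $4^{-r}/e$. If $C\log(1/\delta)$ trials all fail, return any point. This happens with probability at most $\delta/2$.
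\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[\underline{\textbf{Proof of Theorem \ref{thm:fixed}}}]
\leavevmode
\step{Accuracy of the decoders.}
With $\bar v=(v+v')/2$, we have $|v-z|^2+|v'-z|^2=\frac12|v-v'|^2+2|z-\bar v|^2$. If the indicator in \eqref{eq:phi} is dropped, Poisson summation gives
\[
\sum_z\phi_z(v)\phi_z(v')
=e^{-|v-v'|^2/2}\sum_{n\in\mathbb Z^d}e^{-\pi^2m|n|^2/2}\cos(2\pi\sqrt m\,n\cdot\bar v)
=e^{-|v-v'|^2/2}+O(e^{-m}).
\]
The indicator removes from $(\phi_z(v))_z$ a vector of squared length at most $Ce^{-2m}$. So the prior covariance of the decoded surfaces at the sites differs negligibly from $\Sigma_\theta$. In particular, $\|K_L\|\le Q^C$. By Lemma \ref{lem:stab}, it suffices to treat the layered model.

\step{Comparison of consecutive layers.}
The first layer of a term adds a matrix of norm at most $2^{-m}Q^C\le\tau^2$. Every other layer adds the sum of the preceding layers of its term. Consequently
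\begin{equation}\label{eq:double}
K_{l-1}\preceq K_l\preceq2K_{l-1},\qquad0\preceq G_l\preceq I/2.
\end{equation}
The resolvent identity and the determinant lemma give
\begin{equation}\label{eq:rec}
K_l^{-1}=K_{l-1}^{-1}-V_lW_l^\top,\qquad\det K_{l-1}=\det K_l\,\det(I-G_l).
\end{equation}

\step{Locality of the encoders.}
Let layer $l$ belong to term $k$. Both $K_l$ and $K_{l-1}$ differ negligibly from matrices covered by Lemma \ref{lem:screen} with $h=h_k$. All these matrices are at least $\tau^2I$, so the inverses also differ negligibly.

Suppose site $i$ is not near knot $z$, while the basis function of $z$ is nonzero at site $i'$. Then $|S_k^{-1/2}(u_i-u_{i'})|\ge m^{3/2}$, and hence $|u_i-u_{i'}|\ge h_km^{3/2}/\sqrt M$. By Lemma \ref{lem:screen}, all entries of $V_l$ and $W_l$ that are not near are negligible.

\step{Accuracy of the weights.}
We prove by induction that
\begin{equation}\label{eq:ind}
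\|K_L\|\,\|\Pi_l-K_l^{-1}\|\le1/4.
\end{equation}
This is clear for $l=0$. Assume it for all indices below $l$, and let $K$ be $K_l$ or $K_{l-1}$. By \eqref{eq:double}, the spectrum of $K^{1/2}K_{l-1}^{-1}K^{1/2}$ lies in $[1,2]$. Therefore
\[
\|I-\tfrac23K^{1/2}\Pi_{l-1}K^{1/2}\|\le\tfrac13+\tfrac16=\tfrac12.
\]
Each step of \eqref{eq:iter} halves the error in the norm $|K^{1/2}\cdot|$, so the final error is negligible.

The $i$th coordinate of the exact solution is the sum of the entries of one colour in row $i$ of $V_l$ or $W_l$. At most one of these is near, and the others are negligible. Thus $\|\hat V_l-V_l\|$ and $\|\hat W_l-W_l\|$ are bounded by a negligible $\eta$.

This bound uses the earlier layers only through \eqref{eq:ind}, so the same $\eta$ serves for every layer. By \eqref{eq:rec}, $\|\Pi_l-K_l^{-1}\|\le LQ^C\eta$. This is negligible, which closes the induction. It also follows that $\|\hat G_l-G_l\|$ is negligible and $\|\hat G_l\|\le2/3$.

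\step{The likelihood.}
By \eqref{eq:rec},
\[
\log\det K_L=N\log\tau^2+\sum_{l=1}^L\sum_{j\ge1}\frac{\tr G_l^j}j.
\]
Replacing $G_l$ by $\hat G_l$ and stopping at $j=m$ causes a negligible error. So does replacing $y^\top K_L^{-1}y$ by $y^\top\Pi_Ly$.

\step{The draw.}
Let $\tilde p$ be the posterior of $w$ in the layered model. Its mean has norm at most $Q^C$ and its covariance is at most $I$. Hence $\mathbb E_{\tilde p}|e_l|^2\le(Qm)^C$. The covariances in \eqref{eq:cond} and \eqref{eq:enc} differ negligibly and have spectra in $[1/4,2]$. By the chain rule,
\[
\KL(\tilde p\,\|\,q)\le C\sum_l\Big\{\|\hat V_l-V_l\|^2\,\mathbb E_{\tilde p}|e_l|^2
+\tr\big[(\Xi_l^2-I+G_l)^2\big]\Big\},
\]
which is negligible. Both joint laws are Gaussian, so the eigenvalues of one covariance relative to the other must lie in $[1/2,2]$. The Gaussian formula then gives $\KL(q\|\tilde p)\le C\KL(\tilde p\|q)$.

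By Pinsker's inequality, the latent vectors can be coupled to agree except with negligible probability. Decoding, Lemma \ref{lem:stab} and Markov's inequality give a $\delta$-accurate draw. If $\Sigma_\theta\succeq I/Q$, the same lemma makes the total variation error negligible.

\step{Cost.}
The matrices $\hat V_l$ and $\hat W_l$ have $O(m^{2d})$ nonzero entries per row, so a step of \eqref{eq:iter} costs $O(NLm^{2d})$. There are $O(Lm^{2d+1})$ steps, for a total of $O(NP^2m^{4d+3})$.

Each $\hat G_l$ has $O(Nm^d)$ rows and links only knots within distance $4m^{3/2}$. It thus has $O(m^{2d})$ entries per row, and its first $m$ powers have $O(m^{3d})$. Computing these powers in all layers costs $O(NPm^{6d+2})$, which also covers a draw. Knot indices have $O(m)$ bits, so finding knots by bisection and sorted tables adds at most a factor $O(m)$.
\end{proof}

\begin{proof}[\underline{\textbf{Proof of Theorem \ref{thm:full}}}]
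Let $\theta_0\in\Theta$, and let complex $\theta$ satisfy $|\theta-\theta_0|\le\eta:=(Hm)^{-C}$. For large $C$, Assumption 3 supplies the hypotheses of Lemma \ref{lem:pos} for every term, with $S_0=S_k(\theta_0)$, $S=S_k(\theta)$ and $a=0$. It also gives $\re\tau^2(\theta)\ge\frac34\tau^2(\theta_0)$. Taking $b_i=\zeta_iA_k(u_i;\theta_0)^\top x_i$, we obtain
\[
\re\zeta^*K(\theta)\zeta\ge|\zeta|^2/(2Q)\quad\text{for all }\zeta\in\C^N,
\qquad\|K(\theta)\|\le Q^C.
\]
So $\|K(\theta)^{-1}\|\le2Q$, and the eigenvalues of $K(\theta)$ have real part at least $1/(2Q)$. With the principal matrix logarithm,
\[
\mathcal L(\theta)=\log p(\theta)-\tfrac12\tr\log K(\theta)-\tfrac12y^\top K(\theta)^{-1}y
\]
is holomorphic and bounded by $Q^C$ on the $\eta$-neighbourhood of $\Theta$.

This neighbourhood contains a product of Bernstein ellipses with parameter $1+c\eta$. Apply (F1) one coordinate at a time, with $n=\lceil m/\eta\rceil$. The tensor interpolant of $\mathcal L$ has negligible uniform error. This remains true when its $(n+1)^r$ values are computed as in Theorem \ref{thm:fixed}, because the interpolation operator has norm at most $(C\log n)^r$.

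Call the computed interpolant $f$. The density proportional to $e^f$ is at negligible total variation distance from $p(\theta\mid y)$. Sample it by Lemma \ref{lem:poly} with error $\delta/4$. The result can be coupled to equal an exact draw of $\theta$ with probability at least $1-\delta/2$. On that event, use the coupling of Theorem \ref{thm:fixed} with accuracy $\delta/2$. When $\Sigma_\theta\succeq I/Q$, use the total variation bound from its proof. The total cost is at most $NP^2(H\Lambda)^C$.
\end{proof}

\begin{proof}[\underline{\textbf{Proof of Theorem \ref{thm:families}}}]
We replace each component by $O(m^2)$ terms of the form \eqref{eq:mix}. The error will be negligible, uniformly over $\Theta$ and all pairs of sites.

\step{Type S.}
At the sites, $s^2$ is zero or lies in $[Q^{-3},4Q^3]$. Move the mass of $\mu$ below $e^{-m}$ to $e^{-m}$, and the mass above $e^m$ to $e^m$. This changes $\rho(s)$ by at most $2Q^3e^{-m}$.

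For the remaining mass, use the Gauss rule of $\mu$ with at most $m$ nodes on each $[e^j,e^{j+1})$, $-m\le j<m$. Its weights are positive, and it is exact up to degree $2m-1$. The function $t\mapsto e^{-ts^2/2}$ is bounded by one in the right half-plane. By (F1), the total quadrature error is at most $Ce^{-cm}$. A node $t$ with weight $\omega$ gives a term with scale matrix $S/t$ and loading $\sqrt\omega AB$.

\step{Type M.}
As a function of $\log t$, the integrand in \eqref{eq:matern} is holomorphic in the strip of half-width $\pi/4$. There it is bounded by $|t|^\nu e^{-\kappa^2|t|/2}$, whatever the value of $s$. By (F2), the trapezoidal rule with step $1/m$ has error at most $Ce^{-cm}$. Dropping the nodes outside $[e^{-m},m]$ adds an error of the same form. A node $t$ gives a term with scale matrix $2tS$ and loading $m^{-1/2}AE_tU$, where
\[
E_t(u)=\diag\big\{\sigma_j(u)\,t^{\nu_j(u)/2}e^{-t\kappa_j(u)^2/2}\big\}.
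\]

\step{Checking the assumptions.}
Multiplying $S$ by a constant preserves Assumption 2 and (A3.1). For (A3.2) in type M, write $E_t(\theta)=E_t(\theta_0)e^Y$. The known offsets cancel, so $Y$ is a diagonal polynomial in $u/R$, and
\[
I+\Delta=U(\theta_0)^{-1}e^YU(\theta).
\]
Since $t\le m$ and $|\log t|\le m$,
\[
\|Y\|_\lambda+\|U(\theta)-U(\theta_0)\|_\lambda\le CmH\lambda^M|\theta-\theta_0|.
\]
The inverse of a unit triangular polynomial matrix is polynomial, so $\|U(\theta_0)^{\pm1}\|_\lambda\le(H\lambda)^C$. Submultiplicativity gives $\|\Delta\|_\lambda\le(mH\lambda)^C|\theta-\theta_0|$ whenever the right side is below one. The new scales require enlarging $R$ by at most $\sqrt{2m}$, which only multiplies $\lambda$ by that factor.

In type S the same computation gives a constant $\Delta$, for which the value of $R$ is immaterial. Lemma \ref{lem:pos} is applied to one term at a time, so each term may use its own $R$.

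Theorem \ref{thm:full} therefore applies to the finite mixture. Here $P=O(\Lambda^2)$, $H$ is replaced by $(H\Lambda)^C$, $Q$ by $(Qe^m)^C$, and $M$ by another constant. The new value of $\Lambda$ is of the same order as the old. Lemma \ref{lem:stab}, with the original $Q$, transfers the conclusion to $C_\theta$: the log-posteriors of $\theta$ are uniformly close, and so are the conditional laws of $\bbeta$.

\step{Total variation.}
It remains to show that $\Sigma_\theta\succeq Q^{-C}I$. For $t\le t_0=Q^{-4}/8$, the off-diagonal entries of the matrix $[e^{-s_{ii'}^2/(4t)}]$ are at most $4tQ^3\le1/(2N)$. This matrix is therefore at least $I/2$. For $t\in[t_0/2,t_0]$ we also have $E_tUU^\top E_t\succeq Q^{-C}I$ at every site.

The integrand of each component is positive semidefinite for every $t$. Keeping only this interval shows that $\Sigma_\theta$ dominates $Q^{-C}$ times the block diagonal matrix with blocks $\sum A(u_i)A(u_i)^\top$. The finite mixture inherits half of the resulting lower bound. The total variation statements of Theorem \ref{thm:full} and Lemma \ref{lem:stab} now apply.
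\end{proof}

\begin{proof}[\underline{\textbf{Proof of Theorem \ref{thm:hard}}}]
Use integer knots on $[0,6n+5]^2$, and write $\eta=|D\alpha-y|_\infty$.

\step{Isolating coefficients.}
To \emph{pin} surface $j$ on a unit cell, add sixteen zero responses on a fixed $4\times4$ grid inside the cell. Give them slope covariates equal to the $j$th unit vector, or to zero if $j=0$. Use a different grid for each $j$. The sixteen B-splines meeting a cell form a basis of the bicubic polynomials there. Pinning the intercept on every cell thus forces its coefficients to be $O(\eta)$. Pinning a slope on a cell then does the same for its sixteen coefficients.

Label the four slopes by the parities of a pair $(i,k)$. For $1\le i,k\le2n$, \emph{select} the B-spline with support $[3i,3i+4]\times[3k,3k+4]$ in the corresponding slope. Pin each slope on all cells outside its selected supports. Within one slope, these supports are disjoint closed squares that do not touch the boundary. Every unselected B-spline therefore covers a pinned cell, and its coefficient is $O(\eta)$.

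On the cell $[3i+3,3i+4]\times[3k+3,3k+4]$, the nonzero selected B-splines are the four indexed by $\{i,i+1\}\times\{k,k+1\}$, one from each slope. At fixed interior points their values are positive constants. An observation there, with suitable bounded covariates, imposes any linear equation with coefficients in $[-1,1]$ on these four unknowns, up to an error $O(\eta)$.

\step{Encoding the system.}
Let $Z_{a,b}$ be the selected coefficient with index $(a+b-1,\,a-b+n)$, and $Y_{a,b}$ the one with index $(a+b-1,\,a-b+n+1)$. The two families are disjoint by parity. For $1\le a,b\le n$, the unknowns $Z_{a,b},Z_{a+1,b},Y_{a,b},Y_{a,b+1}$ form one of the blocks above. We can therefore impose
\[
Z_{a+1,b}=Z_{a,b},\qquad Y_{a,b+1}=Y_{a,b}+F_{ab}Z_{a,b},\qquad Y_{a,1}=0,\qquad Y_{a,n+1}=g_a.
\]
The construction uses $O(n^2)$ observations in all.

For (i), set $Z_{a,b}=(F^{-1}g)_b$, let $Y_{a,b}$ be the resulting partial sums, and set all other coefficients to zero. For (ii), take $z_b=Z_{1,b}$. The first equation gives $|Z_{a,b}-z_b|\le Cn\eta$. Summing the second over $b$ and using the last two gives $|g_a-(Fz)_a|\le Cn^2\eta$.
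\end{proof}

\end{document}
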